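\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Jb}{\overline{J}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\step}[1]{\medskip\noindent\textit{#1} }


\begin{document}

\title{Existence and relaxation in shape and topology optimization with boundary observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a boundary integral of the normal derivative of a Dirichlet state, with no bound on the curvature or the topology of the admissible sets. For positive loads and tracking costs of growth $p\geq\max\{2,d-1\}$ in $\R^d$, we determine the relaxed problem and prove that it has solutions. This covers quadratic costs in dimensions two and three. The state equation is preserved in the limit, on an open set. The cost acquires a new term, which couples the slopes on the two sides of a rectifiable screen. The results are stated in Section 2 and proved in Sections 3--5. The last section gives the existence results and an example in which every minimizing sequence has an unbounded number of boundary components.

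\vspace{2mm}
\textbf{MSC 2020:} 49Q10; 49J45; 35R35; 31B15
\end{abstract}

\section{Introduction}

For costs distributed over the domain, the existence of optimal shapes is well understood. It holds under uniform regularity constraints, Chenais \cite{Ch}, and in the plane under a bound on the number of holes, \v{S}ver\'ak \cite{Sv}. Without such restrictions it fails in general. The relaxed problem of Buttazzo and Dal Maso \cite{BD} then replaces the domain by a measure in the state equation, the ``strange term'' of Cioranescu and Murat \cite{CM}. We refer to the monographs \cite{BB}, \cite{NST}.

Much less is known when the gradient of the state is observed on the unknown boundary. The model problem, on a family $\mathcal{O}$ of open subsets of $D\subset\R^d$, is
\begin{eqnarray}
&\displaystyle\min_{\Omega\in\mathcal{O}}\ J(\Omega)+G(y_\Omega,1_\Omega),\qquad
J(\Omega)=\int_{\partial\Omega} j(x,|\nabla y_\Omega|)\,d\sigma,&\label{1.1}\\
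&-\Delta y_\Omega=f\hbox{ in }\Omega,\qquad y_\Omega=0\hbox{ on }\partial\Omega,&\label{1.2}
\end{eqnarray}
where $G$ collects the distributed terms. Murea and Tiba \cite{MT}, continuing \cite{MT0}, gave a planar algorithm for boundary costs which changes the boundary and the topology simultaneously. Their two examples are the squared normal derivative and its squared distance to a target $\delta(x)$. They work with minimizing sequences. It is natural to ask whether such sequences converge, what their limits are, and what cost the limits minimize.

We answer these questions for $f>0$, with $\mathcal{O}$ the family of all smooth open sets compactly contained in $D$. Take for instance $j=|t-\delta(x)|^p$, with $\delta>0$ and $p\geq\max\{2,d-1\}$. Along any sequence of bounded cost, the states subconverge strongly to the state of an \emph{open} set $U$, so no strange term appears. The sets subconverge to a set $A\supset U$ of finite perimeter. The limit state has two slopes $a\geq b\geq0$ on a rectifiable set $S$, and the relaxed cost is
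$$
\int_{\partial^*A}|a-\delta|^p\,d\sigma+\int_{S\setminus\partial^*A}\psi_2(x,a,b)\,d\sigma .
$$
The density $\psi_2$ is the cost of the best finely perforated screen with the given slopes. It is the sum of the costs of two faces when $a,b\geq\delta$, and it vanishes exactly when $a=b\leq\delta$. For $\delta\equiv0$ no new density is needed: an optimal open set exists for the original integral, with both sides of the boundary counted.

As far as we know, these are the first results of this kind without a priori geometric constraints in dimension three or higher. The existence theory of Buttazzo and Maiale \cite{BM} concerns boundary integrals of the state itself, of Robin type. The closest works are those of Weiss \cite{We} and Kriventsov and Weiss \cite{KW}. They describe limits of solutions of the Bernoulli problem, which corresponds to zero cost. Pairs formed by a function and a set appear there, as do two-sided points with $a=b$. Their arguments use Lipschitz bounds and monotonicity formulas, which a bound on $J$ does not provide.

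We use instead the subharmonicity of small powers of a harmonic gradient, Stein and Weiss \cite{SW}, Brownian maximal functions in the spirit of \cite{BGS}, and the rectifiability theorem for harmonic measure \cite{AHM}. The lower bound follows the blow-up method of Fonseca and M\"uller \cite{FM}. The upper bound is obtained by gluing supersolutions, which controls the nonlocal dependence of the cost on the domain. Loads that change sign and the regularity of optimal shapes are not considered.

Section 2 contains the formulation and the main results. Compactness and the structure of the limits are studied in Section 3, the lower bound in Section 4, and the approximation by smooth sets in Section 5. Section 6 is devoted to existence and examples.

\section{Preliminaries and problem formulation}

Let $D\subset\R^d$, $d\geq2$, be a bounded Lipschitz domain, let $f\in C^\infty(\R^d)$ be positive, and let $p\geq\max\{2,d-1\}$. The family $\mathcal{O}$ consists of all open sets $\Omega\Subset D$ of class $C^\infty$, connected or not. States are extended by zero. We write $\sigma=\mathcal{H}^{d-1}$, and $\partial^*A$ is the reduced boundary. Standard facts on sets of finite perimeter can be found in \cite{AFP}.

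The integrand $j:\overline D\times[0,\infty)\to\R$ is locally Lipschitz in $t$ and satisfies
\begin{eqnarray}
&c|t-\delta(x)|^p\leq j(x,t)\leq C|t-\delta(x)|^p,&\label{2.1}\\
&-L\leq\partial_tj\leq L(1+t^{p-1}),\qquad |j(x,t)-j(x',t)|\leq\omega(|x-x'|)(1+t^p).&\label{2.2}
\end{eqnarray}
Here $\delta\in C(\overline D)$ is positive, $c>0$ and $\omega$ is a modulus of continuity. In particular $j+Lt$ is nondecreasing in $t$, and
\begin{equation}\label{2.3}
1+t^p\leq C\,(j(x,t)+t).
\end{equation}

We use the following known results.

\begin{itemize}
\item[(T1)] Let $\gamma$ be a finite positive measure and $S$ a countably $(d-1)$-rectifiable set. For $\sigma$-a.e. $x\in S$, the measures $r^{1-d}\gamma(x+r\,\cdot)$ converge weakly, as $r\to0$, to $e(x)\sigma$ restricted to the tangent plane, and $\int_Se\,d\sigma\leq\gamma(\R^d)$; see \cite{AFP}.
\item[(T2)] If $h$ is harmonic, then $|\nabla h|^q$ is subharmonic for every positive $q\geq\frac{d-2}{d-1}$; see \cite{SW}.
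\item[(T3)] Let $E$ be a part of the boundary of a connected open set, with $\sigma(E)<\infty$. If harmonic measure is absolutely continuous with respect to $\sigma$ on $E$, then $E$ is covered by countably many Lipschitz graphs, up to a set of harmonic measure zero; see \cite[Theorem 1.1]{AHM}.
\item[(T4)] For a finite signed measure $\gamma$, the limit of $\int_{|x-z|>\epsilon}\frac{x-z}{|x-z|^d}\,d\gamma(z)$ as $\epsilon\to0$ exists $\sigma$-a.e. on any countably $(d-1)$-rectifiable set; see \cite[Ch. 20]{Ma}.
\end{itemize}

Let $\mathcal{U}$ be the family of open sets $U\subset D$ such that $u=y_U$ is continuous in $\R^d$ and
\begin{equation}\label{2.4}
\liminf_{s\downarrow0}\int_{\{u=s\}}|\nabla u|^p\,d\sigma<\infty .
\end{equation}
Throughout, $s$ runs over regular values of $u$. Note that $U=\{u>0\}$.

\begin{proposition}\label{slopes}
Let $U\in\mathcal{U}$ and $u=y_U$. There are a countably rectifiable set $S\subset\partial U$, a unit normal $\nu$ and Borel functions $a>0$, $0\leq b\leq a$ on $S$ such that, for $x\in S$,
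\begin{equation}\label{2.5}
\frac{u(x+rz)}{r}\to a(x)\,(z\cdot\nu(x))_++b(x)\,(z\cdot\nu(x))_-
\end{equation}
locally uniformly as $r\to0$. At $\sigma$-a.e. other zero of $u$, (\ref{2.5}) holds with $a=b=0$. Moreover,
\begin{equation}\label{2.6}
\lim_{s\downarrow0}\int_{\{u=s\}}|\nabla u|^p\,d\sigma=\int_S(a^p+b^p)\,d\sigma=:J_0(U)<\infty .
\end{equation}
\end{proposition}

A \emph{relaxed shape} is a pair $(U,A)$, where $U\in\mathcal{U}$ and $A$ has finite perimeter, with $U\subset A\subset D$. We write $\Omega_k\to(U,A)$ if $y_{\Omega_k}\to y_U$ in $H^1_0(D)$ and $1_{\Omega_k}\to1_A$ in $L^1(D)$. By (\ref{2.5}), $A$ does not have density $0$ at any point of $S$. Hence it has density $1$ at $\sigma$-a.e. point of $S\setminus\partial^*A$. On $S\cap\partial^*A$ we have $b=0$, and $\nu$ is the inner normal of $A$.

We now define the surface densities. A \emph{local state} in an open set $O$, with smooth source $f_k\geq0$, is a continuous function $y_k\geq0$ with the following properties. The set $\Omega_k=\{y_k>0\}$ is smooth in $O$, $-\Delta y_k=f_k$ in $\Omega_k$, and $y_k$ is smooth up to $\partial\Omega_k\cap O$, where its slope $t_k=|\nabla y_k|$ is positive. With $\sigma_k=\sigma|_{\partial\Omega_k\cap O}$, we have
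\begin{equation}\label{2.7}
\Delta y_k=t_k\sigma_k-f_k1_{\Omega_k}.
\end{equation}

Let $Q=(-1,1)^d$, $\Pi=\{z_d=0\}$ and $\ell_{a,b}(z)=a(z_d)_++b(z_d)_-$. A \emph{cell sequence} for $(x,a,b)$, of cost $e$, is a sequence of local states in $Q$ such that
$$
f_k\to0\hbox{ in }C^1_{loc},\qquad y_k\to\ell_{a,b}\hbox{ locally uniformly},\qquad
j(x,t_k)\sigma_k\rightharpoonup e\,\sigma|_\Pi .
$$
It is \emph{one-sided} if $b=0$ and $1_{\Omega_k}\to1_{\{z_d>0\}}$ in $L^1(Q)$. It is \emph{two-sided} if $1_{\Omega_k}\to1$. We denote the least one-sided cost by $\psi_1(x,a)$ and the least two-sided cost by $\psi_2(x,a,b)$. By (\ref{2.2}), (\ref{2.3}) and a diagonal argument, these infima are attained and are lower semicontinuous.

\begin{proposition}\label{cells}
We omit the variable $x$.

a) $\psi_1(a)\leq j(a)$, with equality for $a=0$.

b) $\psi_2(a,b)\leq j(a)+j(b)$, and $\psi_2(a,b)\leq C_0(a+b)^p$ for some constant $C_0$.

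c) If $j(t)$ and $j(t)/t$ are convex, then $\psi_1=j$, and $\psi_2(a,b)=j(a)+j(b)$ for $a,b\geq\delta$. This applies to $j=|t-\delta|^p$.

d) $\psi_2(a,b)=0$ if and only if $a=b\leq\delta$.
\end{proposition}

With $a=0$ outside $S$, we set
\begin{equation}\label{2.8}
\Jb(U,A)=\int_{\partial^*A}\psi_1(x,a)\,d\sigma+\int_{S\setminus\partial^*A}\psi_2(x,a,b)\,d\sigma .
\end{equation}
This is finite for every relaxed shape, by the two propositions.

\begin{theorem}\label{main}
The functional $\Jb$ is the relaxation of $J$. More precisely:

i) Every sequence in $\mathcal{O}$ on which $J$ is bounded has a subsequence converging to a relaxed shape.

ii) If $\Omega_k\to(U,A)$, then $\Jb(U,A)\leq\liminf J(\Omega_k)$.

iii) For every relaxed shape there are $\Omega_k\in\mathcal{O}$ such that $\Omega_k\to(U,A)$, $y_{\Omega_k}\to y_U$ uniformly and $J(\Omega_k)\to\Jb(U,A)$.
\end{theorem}

For $\Omega\in\mathcal{O}$ we have $J_0(\Omega)=\int_{\partial\Omega}|\nabla y_\Omega|^pd\sigma$. This is the cost with target zero, which does not control the perimeter.

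\begin{theorem}\label{power}
If $\Omega_k\in\mathcal{O}$ and $J_0(\Omega_k)$ is bounded, then along a subsequence $y_{\Omega_k}\to y_U$ in $H^1_0(D)$, with $U\in\mathcal{U}$ and $J_0(U)\leq\liminf J_0(\Omega_k)$. Conversely, for $U\in\mathcal{U}$, the sets $\{y_U>s\}\in\mathcal{O}$ have states converging to $y_U$, uniformly and in $H^1_0(D)$, and costs converging to $J_0(U)$.
\end{theorem}

The converse part is immediate from (\ref{2.6}), since the state of $\{y_U>s\}$ is $(y_U-s)_+$.

\section{Compactness and boundary slopes}

Let $\phi\geq0$ be convex and nondecreasing, with $\phi(t)\leq C(1+t^{p-1})$. Let $y$ be a local state with source $f$. By convexity, $\Delta\phi(|\nabla y|)\geq-C(1+|\nabla y|^{p-2})|\nabla f|$ in $\Omega$. Green's formula, after smoothing the convex function $\phi(|\cdot|)$, gives
\begin{equation}\label{3.1}
\int_{\partial\Omega}\phi(t)|\nabla\chi|\,d\sigma\geq-\int_\Omega\phi(|\nabla y|)\Delta\chi-C\int_\Omega\chi\,(1+|\nabla y|^{p-2})|\nabla f|
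\end{equation}
for every nonnegative $\chi\in C^{1,1}(\overline\Omega)$ that vanishes on $\partial\Omega$ and has compact support in $O$.

At the critical exponent $p=d-1$, which includes quadratic costs in $\R^3$, we need to know that the cost of a hole does not vanish with its size. The inequality for capacitary potentials used below is due to Agostiniani and Mazzieri \cite{AM}. We include a short proof.

\begin{proposition}\label{hole}
Let $d\geq3$, let $y$ be a local state in $O$, and let $R\Subset O$ be a ball or an annulus with $y\geq m>0$ on $\partial R$. If $y$ vanishes somewhere in $R$, then $\int_{\partial\Omega\cap R}t^{d-1}d\sigma\geq c_dm^{d-1}$, with $c_d>0$.
\end{proposition}

\pf Let $v$ be the capacitary potential of $R\setminus\Omega$ in $\R^d$, and let $\Sigma$ be the outer boundary of this compact set. By comparison, $y\geq m(1-v)$ in $R$, so $t\geq m|\nabla v|$ on $\Sigma$.

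At infinity $|\nabla v|\sim\Phi|x|^{1-d}$, where $\int_\Sigma|\nabla v|=\Phi|\mathbb{S}^{d-1}|$. Put $q=\frac{d-2}{d-1}$. By (T2), $|\nabla v|^q$ lies below the harmonic function that has the same values on $\Sigma$ and vanishes at infinity. The flux of this harmonic function is $\int_\Sigma|\nabla v|^{q+1}$, by Green's formula. Comparing at infinity, we get
$$
\int_\Sigma|\nabla v|^{q+1}d\sigma\geq(d-2)|\mathbb{S}^{d-1}|\,\Phi^q .
$$
Apply Jensen's inequality with exponent $d-1$ and the measure $|\nabla v|\sigma$, normalized. Since $(q-1)(d-1)=-1$, we obtain $\int_\Sigma|\nabla v|^{d-1}\geq(d-2)^{d-1}|\mathbb{S}^{d-1}|$.\quad$\Box$

\begin{proposition}\label{compact}
Let $y_k$ be locally uniformly bounded local states in $O$, with $f_k\to f_\infty$ in $C^1_{loc}$ and $t_k^p\sigma_k\rightharpoonup\lambda$. Then $y_k$ is bounded in $W^{1,p+1}_{loc}$. A subsequence converges in $H^1_{loc}$ to a continuous $u$, with $-\Delta u=f_\infty$ in $\{u>0\}$. If $\lambda$ has no atoms, the convergence is locally uniform.
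\end{proposition}

\pf Let $\zeta$ be a cut-off function, and let $N$ bound all $y_k$ on its support. In (\ref{3.1}) take $\phi=t^{p-1}$ and $\chi=y_k(2N-y_k)\zeta^{p+1}$. Then
$$
\Delta\chi\leq-2|\nabla y_k|^2\zeta^{p+1}+C|\nabla y_k|\zeta^p+C\zeta^{p-1},
$$
and Young's inequality bounds $\int(\zeta|\nabla y_k|)^{p+1}$. Let $u$ be a weak limit. If $p>d-1$, Morrey's embedding gives locally uniform convergence, and the equation follows.

Let $p=d-1$, so that $d\geq3$. Since $\Delta y_k\geq-C$ locally, the limit of the ball averages of $u$ is an upper semicontinuous representative. Also $\limsup y_k(x_k)\leq u(x)$ whenever $x_k\to x$. This gives continuity and the required convergence at the zeros of $u$.

Suppose $u(x)=2m>0$. The Sobolev inequality on spheres gives
$$
\int_0^{r_0}\big(\mathop{\rm osc}_{\partial B_r(x)}y_k\big)^d\,\frac{dr}r\leq C\int_{B_{r_0}(x)}|\nabla y_k|^d\leq C .
$$
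Hence, for a fixed large $M$, every interval $(\rho/M,\rho)$ contains a radius at which the oscillation is at most $m/2$. By the submean property, $y_k\geq m$ on that sphere if $\rho$ is small and $k$ is large.

Fix such a $\rho$ with $\lambda(\overline B_\rho(x)\setminus\{x\})<c_dm^{d-1}$. Apply Proposition \ref{hole} between the spheres associated with $\rho$ and with an arbitrary $\rho'<\rho/M$. For large $k$, $y_k$ has no zeros between them. Thus $-\Delta u=f_\infty$ in $B_{\rho/M}(x)\setminus\{x\}$, and the singularity is removable. If $\lambda(\{x\})=0$, the same argument applies to the whole ball, and $y_k\to u$ uniformly near $x$.

Finally, the identity $\int\zeta|\nabla y_k|^2=\int\zeta f_ky_k+\frac12\int y_k^2\Delta\zeta$ holds also for $u$ and $f_\infty$, as one sees by testing with $\zeta(u-s)_+$. So the convergence is strong in $H^1_{loc}$.\quad$\Box$

\medskip
\noindent\textbf{Proof of compactness in Theorems \ref{main} and \ref{power}.}
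The states $y_k=y_{\Omega_k}$ are bounded by $y_D$, and $\int t_k\,d\sigma_k\leq\int_Df$. In Theorem \ref{main}, (\ref{2.3}) therefore bounds both the perimeters and $\int t_k^pd\sigma_k$. In either theorem, Proposition \ref{compact} with $O=\R^d$ gives a continuous limit $u=y_U$, where $U=\{u>0\}$.

Use (\ref{3.1}) with $\phi=t^{p-1}$ and $\chi=s^2-(s-y_k)_+^2$. It gives $\int_{\{y_k<s\}}|\nabla y_k|^{p+1}\leq Cs$ for $s\leq1$. By Fatou's lemma the same bound holds for $u$, and (\ref{2.4}) follows from the coarea formula. In Theorem \ref{main}, compactness in $BV$ gives $A$, and $U\subset A$ up to a null set.\quad$\Box$

\medskip
In dimension three or higher, harmonic measure may vanish on every set of finite $\sigma$-measure, Wolff \cite{Wo}. Accordingly, we do not try to show that all the flux of $u$ passes through $S$. We show that the remaining flux leaves $U$ with zero slope.

\medskip
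\noindent\textbf{Proof of Proposition \ref{slopes}.}
Let $X$ be the diffusion with generator $\Delta$ and initial distribution $f1_U\,dx$. We denote the resulting finite measure on paths by $\mathbb{P}$, and its integral by $\mathbb{E}$. Let $\tau_s$ be the first time at which $u(X)\leq s$. Then $\tau_s$ increases to the exit time $\tau$ from $U$.

The occupation density of $X$ before $\tau$ is $u$. On $\{u(X_0)>s\}$, the distribution of $X_{\tau_s}$ is $|\nabla u|\sigma|_{\{u=s\}}$, by Green's formula. Letting $s\to0$, we see that the distribution of $X_\tau$ is $\mu=\Delta u+f1_U$.

\step{Step 1. The gradient converges along paths.}
Subtracting the Newtonian potential of $f1_D$ from $u$, we obtain a harmonic function $h$ in $U$, with $\nabla u-\nabla h$ bounded. For $q=(d-1)/d$, the process $|\nabla h(X_{t\wedge\tau_s})|^q$ is a submartingale, by (T2). Doob's inequality with exponent $(p-1)/q>1$, and (\ref{2.4}), give
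$$
M:=\sup_{t<\tau}|\nabla u(X_t)|\in L^{p-1}(\mathbb{P}).
$$
The local martingale $\nabla h(X_t)$ has bounded paths, so it converges as $t\uparrow\tau$. Hence $|\nabla u(X_t)|$ has a limit $\xi$. By dominated convergence,
\begin{equation}\label{3.2}
|\nabla u|^p\sigma|_{\{u=s\}}\rightharpoonup\lambda,\qquad\lambda(E)=\mathbb{E}\,[\xi^{p-1};X_\tau\in E].
\end{equation}

\step{Step 2. Rectifiability.}
Let $\zeta\geq0$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $r\leq1$, put $\Psi=\zeta(|\cdot-x|/r)\,\zeta(u/r)$. Where $|\nabla u|\leq m$, we have $|\Delta\Psi|\leq C_mr^{-2}$. Apply Dynkin's formula, stopping at $\tau$ or when $|\nabla u(X)|\geq m$. We get
$$
\mathbb{P}(M<m,\ X_\tau\in B_r(x))\leq\int_Uf\Psi+\frac{C_m}{r^2}\int_{B_{2r}(x)\cap\{u<2r\}}u\leq C_m'r^{d-1}.
$$
As $m$ is arbitrary, $\mu\ll\sigma$.

Let $S$ be the set where $\limsup_{r\to0}r^{1-d}\mu(B_r(x))>0$. By the density theorems, $S$ is a countable union of sets of finite $\sigma$-measure, and $\sigma|_S\ll\mu$. The measure $\mu$ is a countable sum of measures equivalent to the harmonic measures of the components of $U$. By (T3), $S$ is countably rectifiable. We shall discard null subsets of $S$ freely.

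\step{Step 3. Blow-up.}
If $u(x)=0$, the formula for spherical means and the bound $\Delta u\geq-C$ give
$$
\sup_{B_{r/2}(x)}u\leq C\int_0^r\rho^{1-d}\mu(B_\rho(x))\,d\rho+Cr^2 .
$$
The right side is $o(r)$ where $\mu$ has zero density. This proves the assertion about the zeros outside $S$.

Let $x\in S$ satisfy (T1) for $\mu$ and $\lambda$, and (T4) for $\Delta u$. Let $\theta>0$ be the density of $\mu$ at $x$. Given $r_n\to0$, choose $s_n=o(r_n)$ so small that the measures in (\ref{3.2}), rescaled by $r_n$, have the same limit as the rescalings of $\lambda$. This limit has no atoms. Apply Proposition \ref{compact} to $r_n^{-1}(u-s_n)_+(x+r_n\,\cdot)$.

Along a subsequence, $u(x+r_n\,\cdot)/r_n$ converges locally uniformly to some $w$, with $0\leq w\leq C|z|$ and $\Delta w=\theta\sigma|_{\nu^\perp}$. By Liouville's theorem, $w-\theta|z\cdot\nu|/2$ is linear. Since $w\geq0$, we get $w=a(z\cdot\nu)_++b(z\cdot\nu)_-$, with $a+b=\theta$.

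The mean of $\nabla w$ on $B_1$ is $(a-b)\nu/2$. The mean of $\nabla u$ on $B_r(x)$ is a dimensional constant times
$$
\int\frac{x-z}{\max\{|x-z|,r\}^d}\,d(\Delta u)(z).
$$
This is an average, over $\epsilon\in(0,r)$, of the truncated integrals in (T4). It converges as $r\to0$, so $a$ and $b$ do not depend on the sequence. Orienting $\nu$ suitably, we obtain (\ref{2.5}).

\step{Step 4. Paths with nonzero final slope exit nearby.}
We claim that
\begin{equation}\label{3.3}
\lim_{R\to\infty}\limsup_{s\to0}\ \mathbb{P}(\xi>0,\ |X_\tau-X_{\tau_s}|>Rs)=0 .
\end{equation}
It suffices to work on $\{\xi>c\}$, with $c>0$. There $|\nabla u(X)|>c$ on $[\tau_s,\tau)$, outside a set of measure $o(1)$. The nonnegative supermartingale $u(X)$ reaches $Ns$ between $\tau_s$ and $\tau$ on a set of measure at most $C/N$. The expected time spent in $\{u<Ns,\ |\nabla u|>c\}$ is at most
$$
\frac{Ns}{c^2}\int_{\{u<Ns\}}|\nabla u|^2\leq\frac{N^2s^2}{c^2}\int_Df .
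$$
So $\tau-\tau_s\leq N^3s^2/c^2$, outside a set of measure $C/N+o(1)$. In that time after $\tau_s$, the path moves farther than $Rs$ on a set of measure at most $CN^3/(cR)^2$. This proves (\ref{3.3}).

On $\{X_\tau\notin S\}$, Step 3 gives $s=u(X_{\tau_s})=o(|X_\tau-X_{\tau_s}|)$ almost surely. By (\ref{3.3}), $\xi=0$ there. Thus $\lambda$ is carried by $S$.

\step{Step 5. Proof of (\ref{2.6}).}
Call a compact set $K\subset S$ \emph{good} if it is a finite disjoint union of compact subsets of $C^1$ graphs with normal $\nu$, if $a,b,\nu,1_{\{b>0\}}$ are continuous on $K$, and if (\ref{2.5}) is uniform for $x\in K$. By the theorems of Lusin and Egorov, good sets exhaust $S$ in measure.

Let $K$ be good, and let $K_{Rs}$ be its $Rs$-neighborhood, with $R$ large and fixed. By interior estimates, (\ref{2.5}) holds in $C^1_{loc}$ where the limit is positive. Use it with $r=s$. For small $s$, the set $\{u=s\}\cap K_{Rs}$ consists of one sheet on which $\nabla u=a\nu+o(1)$ and, where $b>0$, a second sheet on which $\nabla u=-b\nu+o(1)$. For each piece of $K$, these sheets are graphs over sets that contain the projection of the piece and lie within distance $Rs$ of it. Hence
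$$
\int_{\{u=s\}\cap K_{Rs}}|\nabla u|^p\,d\sigma\to\int_K(a^p+b^p)\,d\sigma .
$$
The upper limit of the integral over the rest of $\{u=s\}$ is at most
$$
\lambda(S\setminus K)+\limsup_{s\to0}\mathbb{E}\,[\xi^{p-1};|X_\tau-X_{\tau_s}|\geq Rs].
$$
Let $R\to\infty$ and let $K$ exhaust $S$. Since $\lambda\ll\sigma$, we obtain (\ref{2.6}).\quad$\Box$

\section{The densities and the lower bound}

Let $y_k\to\ell_{a,b}$ be local states as in Proposition \ref{compact}, with $f_\infty=0$. Their gradients converge strongly in $L^p_{loc}$. Take $\chi=\zeta y_k$ in (\ref{3.1}), with a test function $\zeta\geq0$. In the limit,
\begin{eqnarray}
\liminf\int\zeta\,t_k\phi(t_k)\,d\sigma_k&\geq&-\int\phi(|\nabla\ell_{a,b}|)\,(2\nabla\ell_{a,b}\cdot\nabla\zeta+\ell_{a,b}\Delta\zeta)\nonumber\\
&=&(a\phi(a)+b\phi(b))\int_\Pi\zeta\,d\sigma.\label{4.1}
\end{eqnarray}
By (\ref{2.7}) we also have
\begin{equation}\label{4.2}
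t_k\sigma_k\rightharpoonup(a+b)\,\sigma|_\Pi .
\end{equation}

\noindent\textbf{Proof of Proposition \ref{cells}.}
The functions $(a+\frac1k)(z_d)_+$ give $\psi_1(a)\leq j(a)$. Likewise, a slab of vanishing thickness gives $\psi_2(a,b)\leq j(a)+j(b)$.

Suppose $j(t)\geq\alpha+\beta t$ for all $t$, with $\alpha\geq0$. Then (\ref{4.2}) and the semicontinuity of the perimeter give $\psi_1(a)\geq\alpha+\beta a$. Since $j(t)\geq j(0)-Lt$, this proves a).

For b), it remains to treat small $a+b$. If $a=b=0$, take $y_k=1/k$. Otherwise put $\rho=(a+b)/\delta$, $w=z_1+iz_d$ and
$$
y=\left((a+b)\log\frac{|2\sin(w/2)|}{\rho}+\frac{a-b}2\,z_d\right)_+ .
$$
This function is periodic in $z_1$, harmonic where positive, and $y-\ell_{a,b}$ is bounded. Its zeros lie within $O(\rho)$ of $\{w\in2\pi\mathbb{Z}\}$. Near $w=0$, the expression in parentheses is $(a+b)(\log(|w|/\rho)+O(|w|))$, with a remainder whose gradient is bounded. So there is one hole per period, with perimeter $O(\rho)$ and slope $\delta+O(\rho)$. By (\ref{2.1}), the cell sequence $y(kz)/k$ has cost $O(\rho^{p+1})$.

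For c), if $a\leq\delta$, there is a supporting line of $j$ at $a$ with $\beta\leq0\leq\alpha$. Hence $\psi_1(a)=j(a)$. The other assertions follow from (\ref{4.1}) with $\phi(t)=1_{\{t>\delta\}}j(t)/t$. The function $|t-\delta|^p/t$ is convex, being the square of a nonnegative convex function divided by $t$.

For d), consider a two-sided sequence of cost zero. Then (\ref{4.1}) with $\phi=(t-\delta)_+^p/t$ gives $a,b\leq\delta$. Let $n$ be the outer normal of $\Omega_k$. Since $\mathrm{div}(2\partial_dy_k\nabla y_k-|\nabla y_k|^2e_d)=-2f_k\partial_dy_k$, we have
$$
\int\zeta\,t_k^2n_d\,d\sigma_k\to(b^2-a^2)\int_\Pi\zeta\,d\sigma,\qquad
\int\zeta\,n_d\,d\sigma_k=\int_{\Omega_k}\partial_d\zeta\to0 .
$$
By H\"older's inequality, $\int\zeta|t_k^2-\delta^2|\,d\sigma_k\to0$. Hence $a=b$.

Conversely, the cases $a=b=0$ and $a=b=\delta$ follow from b). For every $\alpha\in(0,1)$, Baker, Saffman and Sheffield \cite{BSS} constructed a periodic row of smooth holes in the plane, with a positive harmonic function outside them. It vanishes on the holes with slope $1$, and its blow-down is $\alpha|z_2|$; see also \cite[Section 3.1]{KW}. Take $\alpha=a/\delta$, multiply by $\delta$, extend trivially to $\R^d$ and rescale. This gives a cell sequence of cost zero.\quad$\Box$

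\medskip
\noindent\textbf{Proof of the lower bounds in Theorems \ref{main} and \ref{power}.}
We may assume that $j(\cdot,t_k)\sigma_k$ converges to a finite measure $\gamma$, whose mass is $\liminf J(\Omega_k)$. Let $e$ be its density on $S\cup\partial^*A$, given by (T1). At $\sigma$-a.e. point $x$ of this set, (\ref{2.5}) holds, and $A$ blows up to a half-space or to $\R^d$.

Take $r_n\to0$, and then $k_n\to\infty$ fast enough. After a rotation, the local states $y_{k_n}(x+r_n\,\cdot)/r_n$ converge to $\ell_{a,b}$ in $L^1_{loc}$. Their positivity sets converge to the blow-up of $A$, and their cost measures converge to $e(x)\sigma|_\Pi$. They are locally bounded, by the submean property.

By (\ref{2.3}) and (\ref{2.7}), every limit of the rescaled measures $(1+t_k^p)\sigma_k$ is at most $C\sigma|_\Pi$. So the convergence is locally uniform, by Proposition \ref{compact}, and (\ref{2.2}) allows us to freeze the first argument of $j$ at $x$. We have obtained a cell sequence. Thus $e\geq\psi_1$ on $\partial^*A$ and $e\geq\psi_2$ on $S\setminus\partial^*A$. Integration gives Theorem \ref{main} ii).

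For Theorem \ref{power}, perform the same blow-up on $S$ for the limit of $t_k^p\sigma_k$. Then (\ref{4.1}) with $\phi=t^{p-1}$ gives $e\geq a^p+b^p$.\quad$\Box$

\section{Approximation by smooth sets}

The sets $\{y_U>s\}$ are smooth, but their perimeters may be unbounded and they do not fill $A$. We proceed in two stages. For $\Omega\in\mathcal{O}$ and a set $A'$ of finite perimeter with $\Omega\subset A'\subset D$, put
\begin{equation}\label{5.1}
F(\Omega,A')=\int_{\partial^*A'}j(x,t)\,d\sigma+C_0\int_{\partial\Omega\setminus\partial^*A'}t^p\,d\sigma .
\end{equation}
Here $t=|\nabla y_\Omega|$ on $\partial\Omega$, and $t=0$ elsewhere. Note that $F(\Omega,\Omega)=J(\Omega)$. The second term bounds the cost of walls that will be perforated at the second stage.

Call an open set \emph{chambered} if it is a finite union of pairwise disjoint members of $\mathcal{O}$. Their boundaries may overlap. Chambered sets belong to $\mathcal{U}$. We also note that uniform convergence of states implies convergence in $H^1_0(D)$, since $\int|\nabla y_U|^2=\int fy_U$.

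\begin{proposition}\label{glue}
For every relaxed shape $(U,A)$ there are pairs $(\Omega_n,A_n)$ as above such that $y_{\Omega_n}\to y_U$ uniformly, $1_{A_n}\to1_A$ in $L^1$ and
$$
\limsup F(\Omega_n,A_n)\leq\Jb(U,A).
$$
If $U$ is chambered and $A=U$, one can take $A_n=\Omega_n$.
\end{proposition}

\pf Put $u=y_U$. For $x\in S$, let $\psi(x)$ be the integrand in (\ref{2.8}). Call $x$ one-sided if $x\in\partial^*A$, and two-sided otherwise.

\step{Step 1. Boxes.}
Fix $\epsilon>0$. Choose a good set $K$, as in Section 3, with
\begin{equation}\label{5.2}
\int_{S\setminus K}(a^p+b^p)\,d\sigma+\sigma((S\cap\partial^*A)\setminus K)<\epsilon .
\end{equation}
We may assume that $\psi$ and $1_{\partial^*A}$ are continuous on $K$. We may also assume that the blow-ups of $A$ and of its perimeter measure converge uniformly on $K$, to those of a half-space or of $\R^d$. Choose $\Lambda\geq1$ such that the nonzero values of $a,b$ on $K$ lie in $[1/\Lambda,\Lambda]$. For $0<\eta<1/10$, set
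$$
\kappa=\frac{\eta^2}{8\Lambda},\qquad h=\frac{\kappa}{24\Lambda},\qquad P=(-\tfrac12,\tfrac12)^{d-1}\times(-\eta,\eta).
$$
Below, $C$ may depend on $K$, but not on $\eta$ or $r$. The symbol $o(1)$ refers to $r\to0$, with $\eta$ fixed.

For small $r$, there are points $x_i\in K$ and rotations $R_i$, with $R_ie_d=\nu(x_i)$, such that the boxes $P_i=x_i+rR_iP$ have disjoint closures and
\begin{equation}\label{5.3}
r^{d-1}\sum_i\zeta(x_i)\to\int_K\zeta\,d\sigma\quad\hbox{for all }\zeta\in C(K).
\end{equation}
Indeed, discard a set of small measure and split $K$ into small disjoint compact pieces, on each of which $\nu$ oscillates by less than $\theta$. Project a piece on one of its tangent planes. Take as centers the points lying over a cubic grid of mesh $(1+C\theta)r$. For some translate of the grid, the number of centers times the volume of a grid cell is at least the measure of the projection. As the projection is compact, these normalized counting measures converge to Lebesgue measure on it. Now let $\theta$ and the discarded measure tend slowly to zero.

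We denote by $z=R_i^{-1}(x-x_i)/r$ the coordinates attached to $P_i$.

\step{Step 2. The contents of a box.}
For $x\in K$, take a cell sequence $y_k$ of cost $\psi(x)$. Replace $y_k$ by $(y_k-\epsilon_k(1+|z|^2))_+$, with $\epsilon_k$ very small, on a slightly smaller cube. In this way we may assume that the sources are positive.

If $b>0$, put $Y=y_k$. If $b=0$, put
$$
Y(z)=\left\{\begin{array}{ll}
y_k(z-3he_d),&z_d\geq2h,\\[1mm]
\min\{y_k(z-3he_d),\ \eta\log(1+(z_d-h)_+)\},&z_d\leq2h.
\end{array}\right.
$$
For large $k$, the two expressions agree near $z_d=2h$. Then $Y$ is Lipschitz on $\overline P$, $-\Delta Y$ is bounded below by a positive constant in $\{Y>0\}$, and
\begin{equation}\label{5.4}
|Y-\ell_{a,b}|<\kappa/4\quad\hbox{on }\overline P .
\end{equation}

If $x$ is two-sided and $b=0$, put $N_x=P\cap\{z_d>2h\}$. Otherwise put $N_x=P$. Let $g_x(z,t)$ equal $j(x,t)+Lt$ for $z\in N_x$, and $C_0t^p+Lt$ elsewhere.

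By (\ref{2.3}) and (\ref{4.2}), the measures $(1+t_k^p)\sigma_k$ tend to zero away from $\Pi$. In particular, the traces of $1_{\Omega_k}$ on other horizontal planes converge in $L^1_{loc}$. When $b=0$, the minimum defining $Y$ creates a new face in $\{z_d=h\}$, with slope $\eta$. In the one-sided case, its area tends to zero. In the two-sided case, it lies outside $\overline{N_x}$. Therefore, for large $k$, the set $\Sigma=\overline P\cap\partial\{Y>0\}$ satisfies
\begin{equation}\label{5.5}
\int_\Sigma g_x(z,|\nabla Y|)\,d\sigma<\psi(x)+L(a+b)+C\eta,\qquad
\int_\Sigma(1+|\nabla Y|^p)\,d\sigma<C .
\end{equation}
If $N_x\neq P$, we also arrange that $\{Y=0\}$ meets the bottom of $N_x$ in an area less than $\eta$.

Fix such a $k$. The same $Y$ serves for all points of $K$ near $x$. By compactness, we need only finitely many functions $Y$, independently of $r$. Let $Y_i$ be the one assigned to $x_i$, and let $N$ be the union of the sets $x_i+rR_iN_{x_i}$.

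\step{Step 3. A global supersolution.}
Take $r$ small and such that $s=\kappa r$ is a regular value of $u$. By (\ref{2.5}), we may assume that $|u/r-\ell_{a,b}|<\kappa/4$ for $|z|\leq d$, and that $u>0$ on $\overline{P_i}\cap\{z_d\geq h\}$. Define $Z=rY_i(z)$ in $P_i$, and $Z=(u-s)_+$ outside the boxes. By (\ref{5.4}),
\begin{equation}\label{5.6}
u-s\leq Z\leq u+s/2 .
\end{equation}

The function $Z$ may jump on the faces of the boxes. Let $\Gamma$ be the union of the rims $\partial P_i\cap\{z_d=0\}$. Choose a continuous function $v$ on $[0,4]$ that is zero on $[0,2]$ and is smooth and increasing on $[2,4]$. We require that $v(3)>5\Lambda$ and that $-\Delta v(|z|)\geq1$ for $2<|z|<4$. Put $v=+\infty$ beyond $4$, and define
\begin{equation}\label{5.7}
V=\eta r\,v\!\left(\frac{\mathrm{dist}(\cdot,\Gamma)}{\eta r}\right),\qquad
W=\min\{u+s,\ (1+\eta)Z,\ V\}.
\end{equation}
The following facts show that no jump affects $W$.
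\begin{itemize}
\item Near the lateral faces of the boxes, $V=0$.
\item Near the top faces, and near the bottom faces when $b>0$, we have $\eta u>7s$. Hence $u+s<(1+\eta)Z$ there, by (\ref{5.6}).
\item Near the bottom faces when $b=0$, we have $Z=0$.
\item Where $3\eta r\leq\mathrm{dist}(\cdot,\Gamma)\leq4\eta r$, we have $u+s\leq5\Lambda\eta r<V$.
\end{itemize}
Moreover, (\ref{5.6}) shows that $u+s$ can realize the minimum only where $u\geq s$.

Thus $W$ is Lipschitz. In $\{W>0\}$ it is locally a minimum of supersolutions, $V$ being itself an infimum of radial ones. For small $r$, it follows that
$$
-\Delta W\geq f\quad\hbox{in }\{W>0\}.
$$
The support of $W$ is compact in $D$. Indeed, it lies in $U$, except possibly for the boxes with $b>0$, and their centers lie in a fixed compact subset of $D$.

\step{Step 4. The smooth set and its cost.}
Let $g(x,t)=j(x,t)+Lt$ on $N$, and $g(x,t)=C_0t^p+Lt$ elsewhere. This function is nondecreasing in $t$. Consider
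$$
I=\limsup_{m\downarrow0}\frac1m\int_{\{0<W<m\}}g(x,|\nabla W|)\,|\nabla W|\,dx .
$$
By the coarea formula, there are three contributions. The tubes around $\Gamma$ have bounded slope and total area at most $C\eta$, so they contribute at most $C\eta$. By (\ref{5.5}), (\ref{5.3}) and (\ref{2.2}), the boxes contribute at most
$$
\int_K(\psi+L(a+b))\,d\sigma+C\eta+o(1).
$$

The last contribution comes from $\Sigma_s=\{u=s\}\setminus\bigcup P_i$. Inside $P_i$, the level set is $C^1$-close to the one or two planes $\{\ell_{a,b}=\kappa\}$. We subtract these parts from (\ref{2.6}) and from $\int_{\{u=s\}}|\nabla u|\leq\int_Uf$, and obtain
$$
\int_{\Sigma_s}|\nabla u|^p\leq\epsilon+o(1),\qquad
\int_{\Sigma_s}|\nabla u|\leq\int_Uf-\int_K(a+b)\,d\sigma+o(1).
$$
Consequently,
\begin{equation}\label{5.8}
I\leq\int_K\psi\,d\sigma+L\int_Uf+C_0\epsilon+C\eta+o(1).
\end{equation}

With $r$ fixed, take $m$ and $\theta$ small. Mollify $W$ and multiply by constants tending to $1$. Since $f$ is continuous and positive, we obtain smooth functions $W_n\to W$ with $-\Delta W_n\geq f$ in $\{W_n>\theta m\}$. Their gradients are bounded and converge a.e. By the coarea formula and Sard's theorem, for large $n$ there is a regular value $c\in(\theta m,(1-\theta)m)$ such that $\Omega=\{W_n>c\}$ satisfies
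$$
\int_{\partial\Omega}g(x,|\nabla W_n|)\,d\sigma\leq I+\eta,\qquad\sigma(\partial\Omega\cap\partial N)=0,
$$
and $\{W\geq m\}\subset\Omega\Subset\{W>0\}$. In particular $\Omega\in\mathcal{O}$.

The maximum principle gives $y_\Omega\leq W_n-c\leq W$ in $\Omega$. Hence $|\nabla y_\Omega|\leq|\nabla W_n|$ on $\partial\Omega$. The set $\{u>6\Lambda\eta r\}$ meets neither the boxes nor the tubes, so it lies in $\Omega$. Therefore
\begin{equation}\label{5.9}
(u-6\Lambda\eta r)_+\leq y_\Omega\leq u+s .
\end{equation}
With $t=|\nabla y_\Omega|$, we have $\int_{\partial\Omega}t\,d\sigma=\int_\Omega f\geq\int_Uf-o(1)$. The monotonicity of $g$ and (\ref{5.8}) now yield
\begin{equation}\label{5.10}
\int_{\partial\Omega\cap N}j(x,t)\,d\sigma+C_0\int_{\partial\Omega\setminus N}t^p\,d\sigma
\leq\int_K\psi\,d\sigma+C_0\epsilon+C\eta+o(1).
\end{equation}

\step{Step 5. The enlarged set.}
Put $A'=\Omega\cup(A\setminus N)$. It differs from $A$ only in the boxes, whose total volume is $O(r)$. In $N$ we have $A'=\Omega$. On the other hand, $\partial\Omega\setminus\overline N$ lies in the open subset $U\setminus\overline N$ of $A'$. So $F(\Omega,A')$ is at most the left side of (\ref{5.10}) plus
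$$
\int_{\partial^*A\setminus\overline N}j(x,0)\,d\sigma+C\sigma(\partial^*A'\cap\partial N).
$$
By (\ref{5.3}) and the uniform blow-up of the perimeter, the first term is at most $\int_{\partial^*A\setminus K}j(x,0)\,d\sigma+o(1)$.

The second term is at most $C\eta+o(1)$. Indeed, the lateral faces have total area at most $C\eta$. The same is true of the part of $\partial N$ within distance $4\eta r$ of $\Gamma$. To see this, cover the neighborhood of each rim by $C\eta^{2-d}$ balls of radius $\eta r$; each ball meets a bounded number of boxes.

Away from these parts, the top faces lie in $\Omega$, and so do the bottom faces with $b>0$. The two-sided bottoms with $b=0$ lie in $\Omega$ except for a total area $C\eta$, by Step 2, if $m$ is small. On the one-sided bottoms, the inner trace of $1_{A'}$ is zero. The outer trace is that of $1_A$, whose total integral is $o(1)$.

Let $r\to0$, then $\eta\to0$, then $\epsilon\to0$. The first assertion follows from (\ref{5.2}), (\ref{5.9}), (\ref{5.10}) and the equality $\psi_1(x,0)=j(x,0)$.

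\step{Step 6. Chambered sets.}
Let $U=A$ be chambered. By Hopf's lemma, $S$ is the union of the boundaries of the chambers, and $b>0$ at its two-sided points. Moreover,
$$
\sigma(\{u=s\})\to\int_S(1+1_{\{b>0\}})\,d\sigma<\infty .
$$
Choose $K$ so that also $\sigma(S\setminus K)<\epsilon$. The subtraction in Step 4 then gives $\sigma(\Sigma_s)\leq2\epsilon+o(1)$. We may therefore repeat Step 4 with $g=j+Lt$ everywhere. It gives
$$
J(\Omega)\leq\int_K\psi\,d\sigma+C'\epsilon+C\eta+o(1),
$$
with $C'$ independent of $K$. Since $|\Omega\triangle U|\to0$, the proof is complete.\quad$\Box$

\begin{proposition}\label{fill}
For every pair $(\Omega,A')$ as in (\ref{5.1}), there are chambered sets $U_n$ such that $y_{U_n}\to y_\Omega$ uniformly, $1_{U_n}\to1_{A'}$ in $L^1$ and
$$
\limsup\Jb(U_n,U_n)\leq F(\Omega,A').
$$
\end{proposition}

\pf Put $R=A'\setminus\Omega$ and $T=\partial^*R\cap\partial\Omega$. Then
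\begin{equation}\label{5.11}
F(\Omega,A')=\int_{\partial\Omega\setminus T}j(x,t)\,d\sigma+C_0\int_Tt^p\,d\sigma+\int_{\partial^*R\setminus\overline\Omega}j(x,0)\,d\sigma .
\end{equation}

We may assume that $R\in\mathcal{O}$. Indeed, first push $R$ away from $\partial D$ by diffeomorphisms that tend to the identity in $C^1$ and fix a neighborhood of $\overline\Omega$. Next, approximate $R$ strictly in $BV(\R^d\setminus\overline\Omega)$ by restrictions of smooth sets transversal to $\partial\Omega$. The traces on $\partial\Omega$ then converge in $L^1$; see \cite[Ch. 3]{AFP}. Finally, round off the edges along $\partial\Omega$. Each operation changes $1_R$ and (\ref{5.11}) by an arbitrarily small amount.

For small $\rho$, consider the balls $B_{\rho/3}(z)$ with $z\in\rho\mathbb{Z}^d$ and $B_\rho(z)\subset R$. Let $R_\rho$ be $R$ minus their closures. Let $U_\rho$ be the chambered set formed by $\Omega$, $R_\rho$ and these balls.

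The states of the balls are $O(\rho^2)$, with boundary slopes $O(\rho)$. The same holds for $R_\rho$. Indeed, let $H$ be the set of centers of the balls of radius $\rho/3$ that do not meet $R_\rho$. Then $\mathrm{dist}(\cdot,H)\leq C\rho$ in $R_\rho$, and this distance equals $\rho/3$ on $\partial R_\rho$. Choose an increasing function $w$ with $w(1/3)=0$ and $-\Delta w(|z|)\geq\max_{\overline D}f$ for $1/3<|z|<C+1$. Then $\rho^2w(\mathrm{dist}(\cdot,H)/\rho)$ is a barrier, which gives both bounds.

We now apply Proposition \ref{cells} a), b) to $(U_\rho,U_\rho)$. The spheres are two-sided and have total area $O(1/\rho)$, so they cost $O(\rho^{p-1})$. On $T$ the density is at most $C_0(t+C\rho)^p$. On $\partial\Omega\setminus T$ it is at most $j(x,t)$, and on $\partial R\setminus T$ it is at most $j(x,0)+C\rho$. Let $\rho\to0$ and compare with (\ref{5.11}).\quad$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{main} iii).}
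Apply the first part of Proposition \ref{glue}, then Proposition \ref{fill}, then the second part of Proposition \ref{glue}. A diagonal sequence satisfies $\Omega_k\to(U,A)$, with uniform convergence of the states, and $\limsup J(\Omega_k)\leq\Jb(U,A)$. Part ii) gives the convergence of the costs.\quad$\Box$

\section{Existence and examples}

Let $G$ be continuous and bounded below on $H^1_0(D)\times L^1(D)$. As in \cite{MT}, we allow a prescribed open set $E\Subset D$, which may be empty.

\begin{corollary}\label{exist}
The functional $\Jb(U,A)+G(y_U,1_A)$ attains its minimum among the relaxed shapes with $E\subset U$. The minimum equals
\begin{equation}\label{6.1}
\sup_{E'\Subset E}\ \inf\{J(\Omega)+G(y_\Omega,1_\Omega):\ \Omega\in\mathcal{O},\ E'\subset\Omega\}.
\end{equation}
For $E=\emptyset$, it is the infimum in (\ref{1.1}), and the relaxed minimizers are exactly the limits of minimizing sequences.
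\end{corollary}

\pf If $E\subset U$ and $E'\Subset E$, the sets in Theorem \ref{main} iii) eventually contain $E'$, by uniform convergence. So (\ref{6.1}) is at most the relaxed infimum.

Conversely, take open sets $E_n\Subset E$ increasing to $E$, and almost optimal sets $\Omega_n\supset E_n$. By Theorem \ref{main} i), a subsequence converges to some $(U,A)$. Since $y_{\Omega_n}\geq y_{E_n}$, we have $E\subset U$. By ii), the cost of $(U,A)$ is at most (\ref{6.1}). The last assertion follows from ii) and iii).\quad$\Box$

\medskip
The same proof works with Theorem \ref{power} in place of Theorem \ref{main}. The volume $|U|$ is lower semicontinuous under convergence of the states, and it is continuous along $\{y_U>s\}$. We obtain the following.

\begin{corollary}\label{exist0}
Let $G$ depend only on the state, and let $m\geq0$. Then $J_0(U)+G(y_U)+m|U|$ attains its minimum among the open sets $U\in\mathcal{U}$ containing $E$. The minimum is given by the analogue of (\ref{6.1}).
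\end{corollary}

\textbf{Example 1.}
Let $d\in\{2,3\}$ and $p=2$. Corollary \ref{exist0} applies to the squared normal derivative. Corollary \ref{exist} applies to $j=\frac12(t-\delta)^2$, and here $\psi_1=j$. After changing the sign of the state, this is the cost used in the numerical tests of \cite{MT}. In particular, both boundary costs are lower semicontinuous on $\mathcal{O}$ under convergence of the states and of the characteristic functions, whatever happens to the topology.

\medskip
\textbf{Example 2.}
The screen term in (\ref{2.8}) cannot be avoided. Let $D=(-3,3)^2$ and $f=4$. Let $R\approx1.87$ be the root greater than $1$ of $R^2-1=4\log R$. Put $A=B_R$ and $U=B_R\setminus\partial B_1$. Then
$$
y_U=1-|x|^2\ \hbox{ in }B_1,\qquad y_U=1-|x|^2+4\log|x|\ \hbox{ for }1<|x|<R .
$$
Both slopes on $\partial B_1$ equal $2$. Choose a smooth positive $\delta$, equal to $5$ on $\partial B_1$ and to $2R-4/R$ on $\partial B_R$. Take $j=\frac12(t-\delta)^2$ and $G=\|y-y_U\|_{L^2(D)}^2$.

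By Proposition \ref{cells}, $\Jb(U,A)=0$. So the infimum in (\ref{1.1}) is zero. It is not attained, since $U\notin\mathcal{O}$. Admitting slits would not help: the original integral over the two faces of $\partial B_1$ equals $18\pi$.

Let $\Omega_k$ be any minimizing sequence. Then $(t_k-\delta)\sigma_k\to0$. By (\ref{2.7}), every weak limit of $\sigma_k$ has density $4/5$ on $\partial B_1$. Suppose that the number of components of $\partial\Omega_k$ were bounded along a subsequence. By Go\l ab's theorem \cite[Section 4.4]{AT}, a weak limit of $\sigma_k$ would then dominate the length measure on the Hausdorff limit of $\partial\Omega_k$. That set contains $\partial B_1$, a contradiction. Hence the number of boundary curves tends to infinity along every minimizing sequence.

\end{document}
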